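# A Short Penalty Proof of the Optimal Value Differential Stability Bounds Under the Mangasarian–Fromovitz Constraint Qualification

Claude

*Autonomous unpublished manuscript*

## Abstract

An elementary proof is given of the Fiacco and Gauvin–Dubeau bounds on the directional difference quotients of the optimal value of a finite-dimensional program with continuously differentiable data. Inequality and equality constraints are allowed, and the parameter may enter every function. The upper bound assumes the Mangasarian–Fromovitz constraint qualification at one solution. The lower bound assumes it at every solution, together with feasibility and uniform compactness of the feasible regions. Both follow from one minimization of a quadratic penalty function, in which the step along the perturbation direction is an extra variable. No implicit function theorem, error bound, duality or separation theorem, or prior multiplier rule is used.

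## 1. Introduction

Danskin [5] computed the directional derivative of the optimal value of a smooth program with a fixed compact feasible region. When the constraints move with the parameter, this derivative need not exist. Gauvin and Tolle [10] showed that, for right-hand side perturbations, the difference quotients can still be bounded in terms of Kuhn–Tucker multipliers. They assumed the Mangasarian–Fromovitz constraint qualification (MFCQ) at the solutions and uniform compactness of the feasible regions. Following work of Fiacco and Hutzler [7], the bounds were established for arbitrary smooth perturbations by Fiacco [6, Theorems 4.8–4.10] and, independently, by Gauvin and Dubeau [9].

The usual proofs have two substantial ingredients. A duality theorem converts the multiplier bound into a direction in the decision space. A stability theorem then converts that direction into exactly feasible points of a neighboring program. Fiacco uses linear programming duality for the first step, and an elimination of variables by the implicit function theorem for the second. The later treatments of Bonnans and Shapiro [3, Theorem 4.26] and Bai and Ye [1] use conic duality and error bounds of the type introduced by Robinson [13]. A different route, taken by Rockafellar [14], passes through the subgradient calculus of nonsmooth functions.

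This paper proves the bounds, under the hypotheses of [6], with none of these tools. We start from McShane's penalty proof of the multiplier rule [12] and let the step length vary over an interval along with the decision vector. If the optimal value rises faster than a given rate, the penalized minimum cannot lie at the far end of the interval. The derivative with respect to the step length is therefore nonnegative, and in the limit this inequality is the upper bound. The same argument, run from the perturbed program back to the original one, gives the lower bound.

The bounds are known, and Lemma 3.1 is standard. The contribution is the proof of Theorem 3.2, from which both bounds are read off. Only compactness in Euclidean space and the first derivative test are needed.

## 2. Notation and Definitions

Let $f$, $g=(g_1,\dots,g_m)$ and $h=(h_1,\dots,h_p)$ be continuously differentiable on $E^n\times E^k$. For $\varepsilon\in E^k$ consider

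$$
\min_x f(x,\varepsilon)\quad\text{s.t.}\quad g(x,\varepsilon)\ge 0,\quad h(x,\varepsilon)=0. \qquad\qquad P(\varepsilon)
$$

Either group of constraints may be absent. Write $R(\varepsilon)$ for the feasible region, $S(\varepsilon)$ for the set of global solutions, and $f^*(\varepsilon)$ for the infimum of $f(\cdot,\varepsilon)$ over $R(\varepsilon)$, with $\inf\emptyset=+\infty$. Gradients are row vectors, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm.

We take $f^*(0)$ to be finite, as it is whenever $S(0)\ne\emptyset$, so that we can form the quotient

$$
q_z(\beta)=\frac{f^*(\beta z)-f^*(0)}{\beta},\qquad z\in E^k,\ \beta>0.
$$

It may take infinite values.

For $\lambda=(\mu,\omega)\in E^m\times E^p$, put

$$
L(x,\lambda,\varepsilon)=f(x,\varepsilon)-\mu'g(x,\varepsilon)+\omega'h(x,\varepsilon).
$$

The Kuhn–Tucker multipliers at $x\in R(0)$ form the set

$$
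K(x)=\{\lambda:\ \nabla_xL(x,\lambda,0)=0,\ \ \mu\ge0,\ \ \mu_i=0\text{ whenever }g_i(x,0)>0\}.
$$

**Definition 2.1.** MFCQ holds at $x\in R(0)$ if the rows of $\nabla_xh(x,0)$ are linearly independent and some $y\in E^n$ satisfies $\nabla_xh(x,0)y=0$ and $\nabla_xg_i(x,0)y>0$ for every $i$ with $g_i(x,0)=0$.

**Definition 2.2.** $R$ is uniformly compact near $0$ if one compact set contains $R(\varepsilon)$ for all $\varepsilon$ near $0$.

Section 3 contains the penalty argument, and Section 4 deduces the bounds. Section 5 carries out the construction in an example, and Section 6 compares it with earlier work.

## 3. Penalization with a Variable Step

The constraint qualification enters only through the following normalization argument, familiar from [12] and [2]. For fixed $x$ and $\varepsilon$ it gives the boundedness of the multiplier set noted by Gauvin [8].

**Lemma 3.1.** Let MFCQ hold at $x^*\in R(0)$, and let $(x_\nu,\eta_\nu)\to(x^*,0)$. Suppose that $\lambda_\nu=(\mu_\nu,\omega_\nu)$ satisfies

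$$
\nabla_xL(x_\nu,\lambda_\nu,\eta_\nu)\to0,\qquad \mu_\nu\ge0,\qquad \mu_{\nu,i}=0\ \text{ whenever }g_i(x_\nu,\eta_\nu)>0.
$$

Then a subsequence of $\{\lambda_\nu\}$ converges to a point of $K(x^*)$.

*Proof.* If $g_i(x^*,0)>0$, then $\mu_{\nu,i}=0$ for large $\nu$. Hence every limit point of $\{\lambda_\nu\}$ lies in $K(x^*)$.

If there is no limit point, then $\|\lambda_\nu\|\to\infty$, and a subsequence of $\lambda_\nu/\|\lambda_\nu\|$ converges to a unit vector $(\mu,\omega)$. Here $\mu\ge0$ vanishes on the nonbinding constraints, and

$$
\mu'\nabla_xg(x^*,0)=\omega'\nabla_xh(x^*,0).
$$

Multiplication by the MFCQ vector $y$ gives $\mu=0$. Linear independence then gives $\omega=0$, a contradiction. ∎

We measure infeasibility by the quadratic loss

$$
Q(x,\varepsilon)=\tfrac12\sum_{i=1}^m\max\{-g_i(x,\varepsilon),0\}^2+\tfrac12\sum_{j=1}^p h_j(x,\varepsilon)^2 .
$$

This function is nonnegative and continuously differentiable, and it vanishes exactly when $x\in R(\varepsilon)$. For $r>0$, the gradient of $f+rQ$ in $(x,\varepsilon)$ equals the gradient of $L$ in $(x,\varepsilon)$, evaluated at the multipliers

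$$
\mu_i=r\max\{-g_i(x,\varepsilon),0\},\qquad \omega_j=r\,h_j(x,\varepsilon). \tag{3.1}
$$

**Theorem 3.2.** Let MFCQ hold at $x^*\in S(0)$, let $z\in E^k$, and let $c$ be real. Suppose that $\varepsilon_\nu\to0$, $\beta_\nu\to0^+$, $u_\nu\in R(\varepsilon_\nu)$, $u_\nu\to x^*$, and

$$
f^*(\varepsilon_\nu+\beta_\nu z)>f(u_\nu,\varepsilon_\nu)+c\beta_\nu\quad\text{for all }\nu. \tag{3.2}
$$

Then $\nabla_\varepsilon L(x^*,\lambda,0)z\ge c$ for some $\lambda\in K(x^*)$.

*Proof.* Let $B$ be a closed ball of positive radius, centered at $x^*$ and containing every $u_\nu$. Define

$$
F_\nu(x,t)=f(x,\varepsilon_\nu+tz)-ct+\|x-u_\nu\|^2+r_\nu Q(x,\varepsilon_\nu+tz),
$$

where $r_\nu\ge\nu$ is so large that

$$
F_\nu(x,\beta_\nu)>f(u_\nu,\varepsilon_\nu)\quad\text{for all }x\in B. \tag{3.3}
$$

Such a choice is possible. For fixed $\nu$, the points of $B$ at which the inequality fails form a compact set that shrinks as $r_\nu$ increases. A point common to all these sets would lie in $R(\varepsilon_\nu+\beta_\nu z)$ and contradict (3.2). So the sets are eventually empty.

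Let $(x_\nu,t_\nu)$ minimize $F_\nu$ over $B\times[0,\beta_\nu]$, and put $\eta_\nu=\varepsilon_\nu+t_\nu z$. Then $\eta_\nu\to0$ and

$$
F_\nu(x_\nu,t_\nu)\le F_\nu(u_\nu,0)=f(u_\nu,\varepsilon_\nu). \tag{3.4}
$$

Comparison with (3.3) shows that $t_\nu<\beta_\nu$.

The right side of (3.4) tends to $f^*(0)$, and the first three terms of $F_\nu(x_\nu,t_\nu)$ are bounded. Since $r_\nu\to\infty$ and $Q\ge0$, every limit point $\bar x$ of $\{x_\nu\}$ satisfies

$$
Q(\bar x,0)=0,\qquad f(\bar x,0)+\|\bar x-x^*\|^2\le f^*(0).
$$

The first relation gives $f(\bar x,0)\ge f^*(0)$, so the second gives $\bar x=x^*$. Thus $x_\nu\to x^*$.

For large $\nu$ the point $x_\nu$ is interior to $B$, so $\nabla_xF_\nu(x_\nu,t_\nu)=0$. Because $t_\nu<\beta_\nu$, we also have $\partial F_\nu(x_\nu,t_\nu)/\partial t\ge0$. Let $\lambda_\nu$ be given by (3.1) at $(x_\nu,\eta_\nu)$ with $r=r_\nu$. The two conditions become

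$$
\nabla_xL(x_\nu,\lambda_\nu,\eta_\nu)=-2(x_\nu-u_\nu)'\to0,\qquad
\nabla_\varepsilon L(x_\nu,\lambda_\nu,\eta_\nu)z\ge c .
$$

By Lemma 3.1, a subsequence of $\{\lambda_\nu\}$ converges to some $\lambda\in K(x^*)$, and the last inequality passes to the limit. ∎

## 4. Bounds on the Optimal Value Quotient

For the upper bound we step from $0$ to $\beta_\nu z$.

**Theorem 4.1.** If MFCQ holds at $x^*\in S(0)$, then $K(x^*)$ is nonempty and compact, and for every $z\in E^k$,

$$
\limsup_{\beta\to0^+}q_z(\beta)\le\max_{\lambda\in K(x^*)}\nabla_\varepsilon L(x^*,\lambda,0)z. \tag{4.1}
$$

*Proof.* Compactness follows from Lemma 3.1 with $(x_\nu,\eta_\nu)=(x^*,0)$.

In Theorem 3.2 take $u_\nu=x^*$ and $\varepsilon_\nu=0$, so that (3.2) reads $q_z(\beta_\nu)>c$. This holds for $z=0$ and $c=-1$, so $K(x^*)\ne\emptyset$. For general $z$, it holds along some sequence $\beta_\nu\to0^+$ whenever $c$ is less than the left side of (4.1). Every such $c$ is therefore at most the right side. ∎

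For the lower bound we step from $\beta_\nu z$ back to $0$.

**Theorem 4.2.** Suppose that $R(0)\ne\emptyset$, that $R$ is uniformly compact near $0$, and that MFCQ holds at each point of $S(0)$. Then for every $z\in E^k$ there is an $x^*\in S(0)$ such that

$$
\liminf_{\beta\to0^+}q_z(\beta)\ge\min_{\lambda\in K(x^*)}\nabla_\varepsilon L(x^*,\lambda,0)z. \tag{4.2}
$$

*Proof.* Call the left side $D$, and choose $\beta_\nu\to0^+$ with $q_z(\beta_\nu)\to D$. Since $R(0)$ is nonempty and compact, $S(0)\ne\emptyset$. Theorem 4.1 then gives a constant $C$ with $q_z(\beta_\nu)\le C$ for large $\nu$.

For large $\nu$, the compact set $R(\beta_\nu z)$ is therefore nonempty, and we may choose $u_\nu\in S(\beta_\nu z)$. By uniform compactness, pass to a subsequence with $u_\nu\to x^*$. Continuity of the constraints gives $x^*\in R(0)$. The inequality $f(u_\nu,\beta_\nu z)\le f^*(0)+C\beta_\nu$ then gives $x^*\in S(0)$.

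Let $c>D$ be real. For large $\nu$,

$$
f^*(0)>f(u_\nu,\beta_\nu z)-c\beta_\nu .
$$

This is (3.2) with $\varepsilon_\nu=\beta_\nu z$, direction $-z$ and rate $-c$. Theorem 3.2 supplies $\lambda\in K(x^*)$ with $\nabla_\varepsilon L(x^*,\lambda,0)z\le c$. Since $c>D$ was arbitrary, (4.2) follows. ∎

These are Theorems 4.8 and 4.9 of [6]. Taking infima over $S(0)$ gives the main result of that paper, its Theorem 4.10.

**Theorem 4.3.** Suppose that $R(0)\ne\emptyset$ and that MFCQ holds at each point of $S(0)$. Then for every $z\in E^k$,

$$
\limsup_{\beta\to0^+}\frac{f^*(\beta z)-f^*(0)}{\beta}\le\inf_{x\in S(0)}\ \max_{\lambda\in K(x)}\nabla_\varepsilon L(x,\lambda,0)z. \tag{4.3}
$$

If in addition $R$ is uniformly compact near $0$, then

$$
\liminf_{\beta\to0^+}\frac{f^*(\beta z)-f^*(0)}{\beta}\ge\inf_{x\in S(0)}\ \min_{\lambda\in K(x)}\nabla_\varepsilon L(x,\lambda,0)z. \tag{4.4}
$$

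*Proof.* For (4.3), apply Theorem 4.1 at each solution; if there is none, the right side is $+\infty$. Inequality (4.4) follows from Theorem 4.2. ∎

The usual differentiability statement [6, Corollary 4.11] follows as it does there.

**Corollary 4.4.** Suppose that $R(0)\ne\emptyset$, that $R$ is uniformly compact near $0$, and that at each $x\in S(0)$ the $x$-gradients of the equality constraints and binding inequality constraints are linearly independent. Then each such $x$ has a unique multiplier $\lambda(x)$, and for every $z\in E^k$,

$$
\lim_{\beta\to0^+}q_z(\beta)=\inf_{x\in S(0)}\nabla_\varepsilon L(x,\lambda(x),0)z .
$$

*Proof.* Independence lets us solve $\nabla_xh\,y=0$ together with $\nabla_xg_i\,y=1$ for the binding $i$, so MFCQ holds. It also shows that the nonempty set $K(x)$ has only one element. The right sides of (4.3) and (4.4) therefore coincide. ∎

## 5. Example

A program in one variable shows why the step must be allowed to vary. Consider

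$$
\min x\quad\text{s.t.}\quad x-\varepsilon\ge0,\quad x+\varepsilon\ge0,
$$

with $z=1$. Here $f^*(\varepsilon)=|\varepsilon|$ and $q_z\equiv1$. MFCQ holds at $x^*=0$, and

$$
K(0)=\{\mu\ge0:\mu_1+\mu_2=1\},\qquad \nabla_\varepsilon L=\mu_1-\mu_2 .
$$

Take $u_\nu=0$, $\varepsilon_\nu=0$ and $0<c<1$, and write $r=r_\nu$. The function minimized in Theorem 3.2 is the convex function

$$
x-ct+x^2+\frac r2\Big(\max\{t-x,0\}^2+\max\{-t-x,0\}^2\Big).
$$

If $t$ is held at $0$, as in McShane's argument, the minimizer is $x=-1/(2+2r)$ and the multipliers (3.1) tend to $(\tfrac12,\tfrac12)$. This is a Kuhn–Tucker vector, but it has $\nabla_\varepsilon L=0$ and so does not bound the quotient from above.

If $t$ ranges over $[0,\beta_\nu]$, then for sufficiently large $r$ the minimizer and its multipliers are

$$
x=-\frac1{2+2r},\qquad t=\frac c{2r},\qquad \mu_1=\frac r{2+2r}+\frac c2,\qquad \mu_2=\frac r{2+2r}-\frac c2 .
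$$

The multipliers now tend to $\big(\tfrac{1+c}2,\tfrac{1-c}2\big)$, for which $\nabla_\varepsilon L=c$. Thus the extra variable selects a multiplier that certifies the prescribed rate. As $c$ increases to $1$, these multipliers approach $(1,0)$, which attains the maximum in (4.1).

## 6. Related Results

The closest antecedent of the method is McShane's proof [12]. The quadratic loss, the localizing term $\|x-u_\nu\|^2$, the estimates (3.1) and the normalization in Lemma 3.1 all follow that argument, which Bertsekas and Ozdaglar [2] developed into a general multiplier theory. Penalty functions have also been used in sensitivity analysis. In particular, Hutzler [11] used an interior-exterior penalty function to approximate or bound the optimal value directional derivative when it exists. Treating a parameter as an additional variable is an old device as well. The comparison in (3.3) and (3.4), between a value at one point and an infimum over a set, is in the spirit of the mean value inequalities of Clarke and Ledyaev [4].

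What is added to McShane's argument is the variable $t$, the term $-ct$, and the choice (3.3) that excludes the endpoint $t=\beta_\nu$. Letting the starting point $(u_\nu,\varepsilon_\nu)$ move then allows one theorem to serve for both bounds.

These additions replace the following parts of the proof in [6]:

- the elimination of the equality constraints, and the transfer of MFCQ and the Lagrangian to the reduced program;
- the imported theorem that the multiplier set is nonempty and compact;
- the pair of dual linear programs;
- the separate constructions of feasible points for the two bounds;
- the preliminary theorems on continuity of $f^*$ and closedness of the solution map.

The route through Robinson's theorem [13], as in [3], avoids the elimination of variables and is brief once that theorem and duality are granted. A self-contained version must prove both, however, and then combine them with first-order expansions. The argument of Section 3 needs neither, since it never constructs a feasible direction or corrects a point to feasibility. Moreover, Theorem 4.1 includes the Kuhn–Tucker theorem under MFCQ, which any self-contained proof must therefore establish. The whole proof given here is only a little longer than the penalty proof of that special case.

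The argument does depend on the compactness of closed balls and on continuously differentiable data. No claim is made about the extensions to Banach spaces in [3], to Lipschitz data in [14], or to set constraints and weaker regularity conditions in [1].
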